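\documentclass[12pt]{article}
\usepackage[margin=1in, letterpaper]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\title{On the Impossibility of Small Safe Approximators:\\ Arbitrary Weights and Arbitrary Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\Idim}{Idim}
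\DeclareMathOperator{\Var}{Var}

\begin{document}
\maketitle

\begin{abstract}
We prove that a model which fits $n$ noisy labels at random points of the sphere in $\R^d$ must either be large or strongly amplify some input perturbation. None of the three results below restricts the size of the weights.
\begin{enumerate}
\item \textbf{Any Function Class:} The Lipschitz constant is at least of order $\sqrt{nd/V}$, where $V$ is the pseudo-dimension of the increments $f(x)-f(x')$. There is no logarithmic loss.
\item \textbf{Any Depth:} The Bubeck--Sellke law of robustness therefore holds for deep ReLU networks with unbounded weights.
\item \textbf{Any Activation:} A two-layer network with $k\le n$ neurons has Lipschitz constant at least of order $\sqrt{n/(k\log(e+kd/n))}$, even if each neuron has its own activation, chosen after seeing the data.
\end{enumerate}
Bubeck, Li and Nagaraj conjectured the bound $\sqrt{n/k}$. We obtain it for all activations when $k=O(n/d)$, and for polynomial activations at every width. In the remaining cases we lose a factor $O(\sqrt{\log d})$, and for ReLU the loss is also $O(\sqrt{\log\log n})$. The best previous bound at general width required a piecewise-linear activation and lost $\sqrt{\log(knd)}$.
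\end{abstract}

\section{Introduction}

Yao \cite{yao} argues that a useful universal approximator must have catastrophic failures, meaning small changes of the input that cause large changes of the output. His main theorem \cite[Theorem 3.2]{yao} does not define usefulness or catastrophe, and its proof has an empirical premise. Its quantitative form \cite[Theorem 3.3]{yao} is false under the natural definitions, because large networks can fit noisy data and be stable everywhere (Example~\ref{ex:safe}). A correct statement has to relate instability to the size of the model. Such statements are called laws of robustness, and this paper strengthens the known ones.

We draw $n$ inputs uniformly from the unit sphere of $\R^d$ and give them noisy labels. A function \emph{fits} the data if its training error is $\eps$ below the noise level. Its instability is measured by its Lipschitz constant. We prove three bounds, each holding with high probability for all fitting functions at once.
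\begin{enumerate}
\item \textbf{Pillar 1: The General Bound (Section~\ref{sec:main}).} In a class whose increments have pseudo-dimension at most $V$,
\[ \Lip(f)\ge c\,\eps\sqrt{nd/V}. \]
The proof converts correlation with noise into a Gaussian process indexed by the gradients at the sample points. That process can be controlled by counting sign patterns, so no net of the parameter space is needed.
\item \textbf{Pillar 2: The Deep Bound (Section~\ref{sec:coverage}).} For a ReLU architecture with $p$ real parameters, $U$ units and depth $\ell$,
\[ \Lip(f)\ge c\,\eps\sqrt{\frac{nd}{p\,\ell\log(2U)}}. \]
\item \textbf{Pillar 3: The Two-Layer Bound (Section~\ref{sec:two}).} For a sum of $k\le n$ arbitrary ridge functions,
\[ \Lip(f)\ge c\,\eps\sqrt{\frac{n}{k\log(e+kd/n)}}. \]
This class has infinite pseudo-dimension. We reduce it to polynomial networks by averaging operators that preserve both the width and the Lipschitz bound.
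\end{enumerate}

\section{Related Work}

Bubeck, Li and Nagaraj \cite[Conjecture 1]{bln} conjectured that a two-layer network with $k$ neurons, any Lipschitz activation and any weights needs $\Lip(f)\ge c\sqrt{n/k}$ to fit random labels. They proved versions of this for $n\approx d$, and for polynomial activations of degree $m$ at the maximal width $k\approx d^{m-1}$. Bubeck and Sellke \cite{bs} proved $\Lip(f)\gtrsim\eps\sqrt{nd/p}$, up to a logarithm, for smoothly parametrized classes with $p$ parameters of polynomial size. They showed that the size restriction is necessary for a specially designed activation at depth three, and asked for similar examples with ReLU networks \cite[Appendix A]{bs}. Pillar 2 shows that there are none of bounded depth. Other extensions weaken the assumptions on the inputs \cite{whz,peter}.

The closest work is that of Shmalo \cite{shmalo}. For two-layer networks with piecewise-linear activation and arbitrary weights, he proves $\Lip(f)\ge c\eps\sqrt{n/(k\log(Cknd/\eps))}$, and removes $n$ from the logarithm when $n\gtrsim kd^2\log(kd)$. For general activations his results concern small widths. On the sphere we extend his bound to all activations and reduce the logarithm. He also treats Gaussian inputs, and \cite{bs} treats isoperimetric mixtures. We do not aim for that generality.

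Several ideas below are borrowed. Lemma~\ref{lem:rot} is a spherical form of the rotation argument of Maurey and Pisier \cite{pisier}, and gradients along segments between data points already appear in \cite{bln}. The noise decomposition in Lemma~\ref{lem:fit} is from \cite{bs}. The kernels of Lemma~\ref{lem:smooth} follow Newman and Shapiro \cite{ns}. Projecting ridge sums onto polynomials and then counting sign patterns is a method of Maiorov \cite{maiorov}. Lemma~\ref{lem:kink} is Shmalo's.

\section{The Catastrophe Theorem Without Weight Bounds}\label{sec:main}

\subsection{Definitions and Classical Tools}

Let $d\ge3$, let $\Sph$ be the unit sphere of $\R^d$, and let $\mu$ be its uniform probability measure. We write $\mu f=\int f\,d\mu$. Gradients are tangential and distances are geodesic. The Euclidean Lipschitz constant on $\Sph$ is at least the geodesic one, so our lower bounds apply to it too. The letters $c,C$ denote positive absolute constants that may change from line to line.

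The data $(x_i,y_i)_{i\le n}$ are i.i.d.\ with $x_i\sim\mu$ and $y_i\in[-1,1]$. Put $\sigma^2=\E\Var(y_1\mid x_1)$ and fix $0<\eps\le\sigma^2$. A function $f$ is \emph{$\eps$-fitting} if
\[ \frac1n\sum_{i=1}^n (f(x_i)-y_i)^2\le\sigma^2-\eps. \]
Exact interpolation of independent random signs is the case $\eps=\sigma^2=1$. We call $f$ \emph{$(a,\delta)$-safe at $x$} if $|f(x')-f(x)|\le a$ for all $x'$ within distance $\delta$ of $x$. Thus $\Lip(f)>L$ says exactly that $f$ fails to be $(L\delta,\delta)$-safe for some $x$ and some $\delta>0$.

The pseudo-dimension $\Pdim$ of a class of real functions $h$ is the VC dimension of the sets $\{(u,a):h(u)>a\}$. The \emph{increment dimension} of a class $\cF$ is
\[ \Idim(\cF)=\Pdim\{(x,x')\mapsto f(x)-f(x') : f\in\cF\}. \]
A class is \emph{$(p,M)$-algebraic} if it can be indexed by points $\theta\in\R^p$ so that, for each fixed $(u,a)$, the condition $h_\theta(u)>a$ is a strict polynomial inequality of degree at most $M$ in $\theta$.

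Besides Dudley's entropy integral \cite[Corollary 2.2.8]{vw} and the basic theory of spherical harmonics \cite{daixu}, we use three classical facts.
\begin{itemize}
\item[(W)] \textbf{Sign patterns} (\cite{warren}; \cite[Theorem 8.3]{ab}). Polynomials $P_1,\dots,P_N$ of degree at most $M$ in $p\le N$ variables produce at most $2(2eNM/p)^p$ vectors $(\mathbf 1[P_j>0])_{j\le N}$. Comparing with $2^N$, a union of $K$ classes that are each $(p,M)$-algebraic has $\Pdim\le C(p\log(M+1)+\log K)$.
\item[(C)] \textbf{Covering} \cite[Theorem 2.6.7]{vw}. Let $V\ge1$ and $0<\eta\le R$. For any probability measure, a class of $[-R,R]$-valued functions with $\Pdim\le V$ is covered by $(CR/\eta)^{CV}$ balls of radius $\eta$ in $L^2$.
\item[(S)] \textbf{Concentration} \cite[Chapter 5]{ledoux}. If $Z:\Sph^n\to\R$ is $K$-Lipschitz for the $\ell^2$ product metric, then $\E e^{\lambda(Z-\E Z)}\le e^{C\lambda^2K^2/d}$ for all real $\lambda$.
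\end{itemize}

For a class $\cF$ of $L$-Lipschitz functions define
\[ \cR(\cF)=\max_{\omega\in\{\pm1\}^n}\E\sup_{f\in\cF}\Big|\frac1n\sum_i\omega_i\big(f(x_i)-\mu f\big)\Big|. \]
Such a class is separable in the uniform norm, so $\cR$ does not change when we pass to a countable dense subclass. If $\cF$ is countable, then by Rademacher's theorem all its members are almost surely differentiable at every $x_i$. We may then define
\[ \cG(\cF)=\E\sup_{f\in\cF}\Big|\frac1n\sum_i\langle\nabla f(x_i),\gamma_i\rangle\Big|, \]
where the $\gamma_i\sim N(0,I_d)$ are independent of each other and of the data. For polynomials of bounded degree countability is not needed, since a uniformly dense subclass is then dense in $C^1$.

\subsection{From Function Values to Gradients}

For $\theta\in[0,\pi]$ let $A_\theta f(x)$ be the average of $f$ over the points at distance $\theta$ from $x$. An \emph{averaging operator} is a mixture $T=\int A_\theta\,d\nu(\theta)$ with $\nu$ a probability measure, and its \emph{radius} is $\int\theta\,d\nu$. The map $f\mapsto\mu f$ is an averaging operator of radius $\pi/2$.

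\begin{lemma}[Rotation]\label{lem:rot}
Let $\cF$ be a countable class of $L$-Lipschitz functions and $T$ an averaging operator of radius $\rho$. For all signs $\omega_i$,
\[ \E\sup_{f\in\cF}\Big|\frac1n\sum_i\omega_i(f-Tf)(x_i)\Big|\le\frac{C\rho}{\sqrt d}\,\cG(\cF). \]
\end{lemma}

\begin{proof}
By convexity it suffices to treat $T=A_\theta$. Independently for each $i$, let $z_i$ be a uniform unit vector orthogonal to $x_i$, and put
\[ x_i(u)=x_i\cos u+z_i\sin u,\qquad z_i(u)=-x_i\sin u+z_i\cos u. \]
For each $u$, the pair $(x_i(u),z_i(u))$ is again a uniformly distributed orthonormal pair. By Fubini's theorem, almost surely every $f\in\cF$ is differentiable at $x_i(u)$ for almost every $u$, so
\[ f(x_i)-f(x_i(\theta))=-\int_0^\theta\langle\nabla f(x_i(u)),z_i(u)\rangle\,du. \]
The average of the left side over $z_i$ is $(f-A_\theta f)(x_i)$. By Jensen's inequality, the quantity to be bounded is at most
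\[ \theta\;\E\sup_{f\in\cF}\Big|\frac1n\sum_i\langle\nabla f(x_i),\omega_iz_i\rangle\Big|. \]
The signs can be dropped because $z_i$ is symmetric given $x_i$. The tangential part of $\gamma_i$ has the law of $r_iz_i$, where $r_i\ge0$ is independent of $(x_i,z_i)$ and $\E r_i\ge c\sqrt d$. Jensen's inequality in the $r_i$ finishes the proof.
\end{proof}

An \emph{array} is an element $v=(v_1,\dots,v_n)$ of $(\R^d)^n$. We identify it with the function $(i,\gamma)\mapsto\langle v_i,\gamma\rangle$ on $\{1,\dots,n\}\times\R^d$, so a set of arrays has a pseudo-dimension. A set $\cU$ \emph{$\eta$-approximates} a set $\cV$ if for each $v\in\cV$ some $u\in\cU$ satisfies $|u_i-v_i|\le\eta$ for all but at most $\eta^4n$ indices $i$.

\begin{lemma}[Gaussian Width of Arrays]\label{lem:width}
Let $V\ge1$, and let $\cV$ be a set of arrays with all $|v_i|\le1$. Suppose that for every $\eta\in(0,1]$ it is $\eta$-approximated by a set $\cU_\eta$ with $\Pdim(\cU_\eta)\le V\log(e/\eta)$. Then
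\[ \E\sup_{v\in\cV}\Big|\frac1n\sum_i\langle v_i,\gamma_i\rangle\Big|\le C\sqrt{V/n}. \]
\end{lemma}

\begin{proof}
Let $i$ be uniform and $\gamma$ an independent standard Gaussian vector. The $L^2$ norm of an array is then given by $\|v\|^2=\frac1n\sum_i|v_i|^2$. Write $\bar v$ for the function $\langle v_i,\gamma\rangle$ clipped to $[-1/\eta,1/\eta]$. For $v\in\cV$ and its approximant $u$,
\[ \|v-\bar v\|^2\le\eta^2\,\E\langle v_i,\gamma\rangle^4\le3\eta^2,\qquad \|\bar v-\bar u\|^2\le\eta^2+(2/\eta)^2\eta^4=5\eta^2. \]
Hence $\|v-\bar u\|\le4\eta$. Clipping does not increase pseudo-dimension. By (C), $\cV$ is therefore covered by $\exp(CV\log^2(e/\eta))$ sets of diameter at most $10\eta$. The Gaussian process in the statement has canonical metric $n^{-1/2}\|\cdot\|$ and variance at most $1/n$. Dudley's integral bounds its supremum by $C\sqrt{V/n}\int_0^1\log(e/\eta)\,d\eta$.
\end{proof}

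\begin{theorem}[Noise Correlation Bound]\label{thm:corr}
If $\cF$ consists of $L$-Lipschitz functions and $\Idim(\cF)\le V$ with $V\ge1$, then
\[ \cR(\cF)\le CL\sqrt{\frac{V}{nd}}. \]
\end{theorem}

\begin{proof}
We may assume that $L=1$ and that $\cF$ is countable. Fix a sample at which every $f\in\cF$ is differentiable, and let $\cV$ be the set of arrays $(\nabla f(x_i))_{i\le n}$.

We claim that $\Pdim(\cV)\le V$. Suppose that finitely many points $(i,\gamma)$ with thresholds $a$ are shattered, and choose finitely many functions that witness this. After raising the thresholds slightly, none of these functions has $\langle\nabla f(x_i),\gamma\rangle=a$. Put $x'=(x_i+h\gamma)/|x_i+h\gamma|$. For all small $h>0$, each witness satisfies
\[ \langle\nabla f(x_i),\gamma\rangle>a\iff f(x')-f(x_i)>ha. \]
So the increments shatter equally many points, which proves the claim.

Lemma~\ref{lem:width} with $\cU_\eta=\cV$ gives $\cG(\cF)\le C\sqrt{V/n}$. Now apply Lemma~\ref{lem:rot} with $Tf=\mu f$.
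\end{proof}

\subsection{The Catastrophe Theorem}

\begin{lemma}[Small Correlation Prevents Fitting]\label{lem:fit}
Let $\cF$ be a class of $L$-Lipschitz functions with $\cR(\cF)\le\eps/40$. With probability at least $1-Ce^{-c\eps^2n}-2e^{-c\eps^2nd/L^2}$, no member of $\cF$ is $\eps$-fitting.
\end{lemma}

\begin{proof}
Put $m_i=\E[y_i\mid x_i]$ and $\xi_i=y_i-m_i\in[-2,2]$. For $b\in\R^n$ let
\[ Z_b=\sup_{f\in\cF}\Big|\frac1n\sum_ib_i\big(f(x_i)-\mu f\big)\Big|. \]
\begin{enumerate}
\item \textbf{Concentration.} For fixed signs $\omega$, the function $Z_\omega$ is $L/\sqrt n$-Lipschitz on $\Sph^n$. By (S), for $\lambda\ge0$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda Z_\omega}\le\exp\big(\lambda\eps/40+C\lambda^2L^2/(nd)\big).
\end{equation}
Given the data, draw independent signs $\omega_i$ with means $\xi_i/2$. Since $\E[\xi_i\mid x_i]=0$, the vector $\omega$ is uniform and independent of $(x_i)_{i\le n}$. By Jensen's inequality, \eqref{eq:mgf} also holds with $Z_\xi/2$ in place of $Z_\omega$. Chernoff's bound gives $Z_\xi\le\eps/10$ and $Z_{(1,\dots,1)}\le1$, except with probability $2e^{-c\eps^2nd/L^2}$.
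\item \textbf{The noise.} By Hoeffding's inequality, except with probability $Ce^{-c\eps^2n}$,
\[ \frac1n\sum_i\xi_i^2\ge\sigma^2-\frac\eps{10},\qquad\Big|\frac1n\sum_i\xi_im_i\Big|\le\frac\eps{10},\qquad\Big|\frac1n\sum_i\xi_i\Big|\le\frac\eps{30}. \]
\item \textbf{Conclusion.} Suppose that all these bounds hold and that $f\in\cF$ is $\eps$-fitting. Its training error is at most $1$, so $|\frac1n\sum_if(x_i)|\le2$ and hence $|\mu f|\le3$. Then
\[ \frac1n\sum_i(y_i-f(x_i))^2\ge\frac1n\sum_i\xi_i^2+\frac2n\sum_i\xi_i\big(m_i-\mu f-(f(x_i)-\mu f)\big)\ge\sigma^2-\frac{7\eps}{10}, \]
which is a contradiction. \qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Catastrophe Theorem Without Weight Bounds]\label{thm:main}
Let $\cF$ be any class of functions on $\Sph$ with $\Idim(\cF)\le V$, where $V\ge1$. With probability at least $1-Ce^{-c\eps^2n}-2e^{-V}$, every $\eps$-fitting $f\in\cF$ satisfies
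\[ \Lip(f)\ge c\,\eps\sqrt{\frac{nd}{V}}. \]
\end{theorem}

\begin{proof}
Let $L=c_1\eps\sqrt{nd/V}$ and $\cF_L=\{f\in\cF:\Lip(f)\le L\}$. Theorem~\ref{thm:corr} gives $\cR(\cF_L)\le Cc_1\eps$. For a small absolute constant $c_1$, Lemma~\ref{lem:fit} applies to $\cF_L$, and its last error term is $2e^{-cV/c_1^2}\le2e^{-V}$.
\end{proof}

\subsection{A Corollary for Generated Inputs}

\begin{corollary}[Lipschitz Generators]
Theorem~\ref{thm:main} also holds for classes of functions on a separable metric space, if the inputs are distributed as $\Psi(u)$ with $u\sim\mu$ and $\Psi$ a fixed $1$-Lipschitz map.
\end{corollary}

\begin{proof}
Draw $u_i\sim\mu$, and then draw $y_i$ from its conditional law given $x_i=\Psi(u_i)$. This leaves $\sigma^2$ unchanged. Composition with $\Psi$ increases neither $\Idim$ nor $\Lip$, so Theorem~\ref{thm:main} for $\{f\circ\Psi:f\in\cF\}$ gives the claim.
\end{proof}

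\section{Coverage of Deep Architectures}\label{sec:coverage}

An increment of a network is computed by two copies of that network. The usual bounds on VC dimension therefore also bound $\Idim$.

\subsection{Piecewise-Linear Networks}

Consider a feedforward architecture with $U$ units in $\ell$ layers, the last unit being a linear output. Each unit may read the input and any earlier layer. The activations are fixed, continuous and piecewise linear with at most $\kappa$ pieces. Every weight and bias is a fixed affine function of a parameter $\theta\in\R^p$. This allows skip connections and shared weights, as in residual, convolutional and unrolled recurrent networks.

\begin{theorem}[Deep Networks With Unbounded Weights]\label{thm:deep}
With probability at least $1-Ce^{-c\eps^2n}-2e^{-p}$, every $\eps$-fitting network $f_\theta$ with $\theta\in\R^p$ satisfies
\[ \Lip(f_\theta)\ge c\,\eps\sqrt{\frac{nd}{p\,\ell\log(2\kappa U)}}. \]
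\end{theorem}

\begin{proof}
We use the layer-by-layer count of \cite{bmm,bhlm}. Suppose that $N\ge p$ pairs of inputs, with thresholds, are shattered by the increments. Fix the linear pieces used in the layers before layer $j$ on all $2N$ inputs. Each pre-activation in layer $j$ is then a polynomial in $\theta$ of degree at most $\ell$. The signs of at most $2N\kappa U$ such polynomials determine the pieces used in layer $j$ or, for $j=\ell$, the outcomes of the $N$ threshold comparisons. By (W),
\[ 2^N\le\big(2\,(4eN\kappa U\ell/p)^p\big)^\ell. \]
With $u=N/(p\ell)$ this gives $2^u\le8e\kappa U\ell^2u$. Since $\ell\le U$, we get $u\le C\log(2\kappa U)$. Apply Theorem~\ref{thm:main} with $V=Cp\ell\log(2\kappa U)$.
\end{proof}

\subsection{Sigmoid Units and Softmax Attention}

Suppose that $f_\theta(x)$ is computed from $\theta\in\R^p$ and $x$ by at most $\tau$ arithmetic operations, comparisons and exponentials. A class of binary functions computed in this way has VC dimension $O(p^2\tau^2)$ (\cite{km}; \cite[Theorem 8.14]{ab}). Testing whether $f_\theta(x)-f_\theta(x')>a$ takes $O(\tau)$ operations. Theorem~\ref{thm:main} therefore gives $\Lip(f_\theta)\ge c\eps\sqrt{nd}/(p\tau)$ for all fitting networks. This bound is much weaker than Theorem~\ref{thm:deep}, but it too is independent of the size of the weights.

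\section{Quantitative Analysis for Two-Layer Networks}\label{sec:two}

A \emph{ridge function} on $\Sph$ has the form $\varphi(w\cdot x)$, where $w\in\Sph$ and $\varphi:[-1,1]\to\R$ is bounded and Borel. Let $\cN_k$ be the set of all sums of $k$ ridge functions. It contains every network $\sum_{j\le k}a_j\psi_j(w_j\cdot x+b_j)$ with continuous activations $\psi_j$ and arbitrary real weights. Already $\Idim(\cN_1)=\infty$, so Theorem~\ref{thm:main} does not apply directly.

\subsection{Reduction to Polynomial Networks}

The averaging operators are exactly the Markov operators on $\Sph$ that commute with rotations, so they are closed under composition. Each acts on the spherical harmonics of degree $m$ by a scalar $\tau_m\in[-1,1]$, with $\tau_1=\int\cos\theta\,d\nu$. In particular they commute with each other. They do not increase Lipschitz constants: two points at distance $\delta$ are related by a rotation $O$ that moves no point further than $\delta$, and $Tf\circ O-Tf=T(f\circ O-f)$.

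\begin{lemma}[Polynomial Averaging]\label{lem:smooth}
For each integer $s\ge1$ put $t=4^{-s}$ and $D_s=4d\,2^s$. There is an averaging operator $T_s$ of radius at most $4\cdot2^{-s}$ with $|\tau_m|\le e^{-tm}$ for all $m$ and $\tau_m=0$ for $m>D_s$. It maps each ridge function $\varphi(w\cdot x)$ to a polynomial in $w\cdot x$ of degree at most $D_s$.
\end{lemma}

\begin{proof}
Let $u$ be one coordinate of a uniform point of $\Sph$, and let $G_m$ be the orthonormal (Gegenbauer) polynomials for its law. With $\beta=(d-2)/2$, they satisfy
\[ uG_m=a_{m+1}G_{m+1}+a_mG_{m-1},\qquad a_m>0,\qquad 4a_m^2=1-\frac{\beta(\beta-1)}{(m+\beta)(m+\beta-1)}. \]
Put $b=d2^s$. For $m>b$ we have $4a_m^2\ge1-d^2/b^2=1-t$, so $2a_m\ge1-t$. Let $c_m=\sin(\pi m/b)$ and $Q=\sum_{m=1}^{b-1}c_mG_{b+m}$. Since $c_0=c_b=0$ and $c_{m-1}+c_{m+1}=2c_m\cos(\pi/b)$,
\[ \frac{\E\,uQ(u)^2}{\E\,Q(u)^2}=\frac{\sum_{m=1}^{b-2}2a_{b+m+1}c_mc_{m+1}}{\sum_{m=1}^{b-1}c_m^2}\ge(1-t)\cos\frac\pi b\ge(1-t)^2. \]
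Let $J$ be the averaging operator with kernel $Q(x\cdot x')^2/\E Q(u)^2$. The displayed ratio is its multiplier in degree one, and its multipliers vanish above degree $4b=D_s$.

Define $T_s=e^{t\Delta/(d-1)}J$, where $\Delta$ is the spherical Laplacian. The heat factor has multipliers $e^{-tm(m+d-2)/(d-1)}\le e^{-tm}$, with equality at $m=1$. Hence $T_s$ has $\tau_1\ge1-3t$. Since $1-\cos\theta\ge2\theta^2/\pi^2$, its radius is at most $\pi\sqrt{3t/2}\le4\cdot2^{-s}$.

Finally, the image of $\varphi(w\cdot x)$ is invariant under the rotations fixing $w$. So each of its harmonic components is a multiple of $G_m(w\cdot x)$.
\end{proof}

\begin{lemma}[Summation Over Scales]\label{lem:scales}
Let $\cF$ be a class of $1$-Lipschitz functions and let $\Lambda\ge1$. If
\begin{equation}\label{eq:goal}
\cG(T_s\cF)\le C\sqrt{kd\,2^s(s+\Lambda)/n}\qquad\text{for all }s\ge1,
\end{equation}
then $\cR(\cF)\le C\sqrt{k\Lambda/n}$.
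\end{lemma}

\begin{proof}
Put $T_0f=\mu f$. Since $\|f-T_sf\|_\infty\le4\cdot2^{-s}$, we have $f-\mu f=\sum_{s\ge0}(T_{s+1}-T_s)f$ uniformly. The operators commute, so
\[ T_{s+1}-T_s=(I-T_s)T_{s+1}-(I-T_{s+1})T_s. \]
Apply Lemma~\ref{lem:rot} to the class $T_{s+1}\cF$ in the first term and to the class $T_s\cF$ in the second. As $\cG(T_0\cF)=0$, this gives
\[ \cR(\cF)\le\frac C{\sqrt d}\sum_{s\ge1}2^{-s}\cG(T_s\cF)\le C\sqrt{\frac kn}\sum_{s\ge1}2^{-s/2}\sqrt{s+\Lambda}\le C\sqrt{\frac{k\Lambda}n}.\qedhere \]
\end{proof}

For $\cF\subset\cN_k$, the gradient arrays of $T_s\cF$ form a $(Ckd2^s,D_s+1)$-algebraic class. So (W) and Lemma~\ref{lem:width} already give \eqref{eq:goal} with $\Lambda=\log d$. To do better, we show that polynomials of much lower degree suffice at most sample points.

\subsection{Controlling the High Degrees}

In this subsection and the next two, $s\ge1$ is fixed, $t=4^{-s}$, and $M,M_0$ denote powers of two. For a polynomial $g$ on $\Sph$, let $g^{\le M}$ be the sum of its harmonic components of degree at most $M$, and put $g^{[M]}=g^{\le2M}-g^{\le M}$. These projections map polynomials in $w\cdot x$ to polynomials in $w\cdot x$.

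If $g=T_sf$, then $g=g^{\le M_0}+\sum_{M\ge M_0}g^{[M]}$, and only terms with $M<D_s$ can be nonzero. Harmonics of different degrees have orthogonal gradients, so
\begin{equation}\label{eq:block}
\mu\big(|\nabla g^{[M]}|^2\big)\le e^{-2tM}\Lip(f)^2.
\end{equation}
We also note that
\begin{equation}\label{eq:tail}
\sum_{M\ge M_0}e^{-tM/2}\le2e^{-tM_0/2}\qquad\text{if }tM_0\ge2.
\end{equation}
The network depends on the sample, so \eqref{eq:block} does not directly control the gradients at the sample points. The next lemma provides a majorant whose logarithm is Lipschitz, and Theorem~\ref{thm:corr} can be applied to that logarithm.

\begin{lemma}[Log-Lipschitz Majorant]\label{lem:major}
Let $M\le D_s$. To each polynomial $P$ of degree at most $2M$ on $\Sph$ one can assign a smooth function $H_P$ such that
\[ |\nabla P|^2\le H_P,\qquad\mu H_P\le2\mu\big(|\nabla P|^2\big),\qquad|\nabla H_P|\le12\sqrt{2^sMd}\;H_P. \]
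For each $x$, the value $H_P(x)$ is a quadratic form in $P$. Moreover $H_{P\circ O}=H_P\circ O$ for every rotation $O$.
\end{lemma}

\begin{proof}
For $a<b$ let $X_{ab}$ be differentiation along the unit-speed rotation of the coordinate plane $(a,b)$. These operators preserve the polynomials of degree at most $2M$, and $\sum_{a<b}(X_{ab}P)^2=|\nabla P|^2$ on $\Sph$. Let $S_r$ be the sum of $(X_{a_1b_1}\cdots X_{a_rb_r}P)^2$ over all sequences of $r$ pairs. Put
\[ \lambda^2=4M(2M+d-2)\le36\cdot2^sMd,\qquad H_P=\sum_{r\ge1}\lambda^{-2(r-1)}S_r. \]
The eigenvalues of $-\Delta$ on polynomials of degree at most $2M$ are at most $\lambda^2/2$, so $\mu S_{r+1}\le(\lambda^2/2)\,\mu S_r$. The terms of the series are thus nonnegative polynomials of degree at most $4M$ whose integrals sum to at most $2\mu S_1$. The series converges in this finite-dimensional space, and the first two inequalities follow from $S_1=|\nabla P|^2$.

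By Cauchy--Schwarz, $|\nabla S_r|\le2\sqrt{S_rS_{r+1}}$. With $u_r=\lambda^{-(r-1)}\sqrt{S_r}$ we get
\[ |\nabla H_P|\le2\lambda\sum_{r\ge1}u_ru_{r+1}\le2\lambda H_P. \]
Each $S_r(x)$ is a quadratic form in $P$. Conjugation by a rotation transforms the family $(X_{ab})$ by an orthogonal matrix, which gives the last assertion.
\end{proof}

\subsection{Arbitrary Activations}

\begin{theorem}[Noise Correlation of Ridge Sums]\label{thm:ridge}
The class $\cF=\{f\in\cN_k:\Lip(f)\le1\}$ satisfies
\[ \cR(\cF)\le C\sqrt{\frac{k\log(e+kd/n)}{n}}. \]
\end{theorem}

\begin{proof}
Put $q=kd/n$. We verify \eqref{eq:goal} with $\Lambda=\log(e+q)$. For $g\in T_s\cF$, call a point $x$ \emph{$M$-exceptional} if $|\nabla g^{[M]}(x)|^2>e^{-tM}$. Let $\alpha_M$ be the supremum, over $g\in T_s\cF$, of the fraction of sample points that are $M$-exceptional. Then $\alpha_M=0$ for $M\ge D_s$.
\begin{enumerate}
\item \textbf{Few points are exceptional.} For $M<D_s$ and $g\in T_s\cF$ define
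\[ h_g=\log\big(1+e^{2tM}H_{g^{[M]}}\big)\ge0. \]
By Lemma~\ref{lem:major} and \eqref{eq:block}, we have $\Lip(h_g)\le12\sqrt{2^sMd}$ and $\mu h_g\le2$. Also $h_g\ge tM$ at every $M$-exceptional point.

We can write $g^{[M]}=\sum_{j\le k}p_j(w_j\cdot x)$ with $\deg p_j\le2M$. This expression has degree at most $2M+1$ in the entries of the $w_j$ and the coefficients of the $p_j$. There are at most $Ckd2^s$ such parameters. The condition $h_g(x)-h_g(x')>a$ is equivalent to
\[ 1+e^{2tM}H_{g^{[M]}}(x)>e^a\big(1+e^{2tM}H_{g^{[M]}}(x')\big), \]
which is a polynomial inequality of degree at most $4M+2$ in the parameters. By (W), $\Idim\{h_g\}\le Ckd2^s\log(2M+1)$. Theorem~\ref{thm:corr}, with all signs equal to $1$, gives
\[ tM\,\E\alpha_M\le\E\sup_g\frac1n\sum_ih_g(x_i)\le2+C2^s\sqrt{qM\log(2M+1)}. \]
Hence $\E\alpha_M\le C8^s\sqrt{1+q}\,M^{-1/3}$. Summing over powers of two, the random variable $Y=\sum_MM^{1/4}\alpha_M$ satisfies
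\begin{equation}\label{eq:Y}
\E Y\le C8^s\sqrt{1+q}.
\end{equation}

\item \textbf{Low degree suffices elsewhere.} Fix the sample and $\eta\in(0,1]$. Let $M_0$ be the least power of two that is at least $\max\{Y^4\eta^{-16},\,4/(t\eta)\}$. For every $g\in T_s\cF$, the fraction of sample points that are $M$-exceptional for some $M\ge M_0$ is at most $YM_0^{-1/4}\le\eta^4$. At every other sample point, \eqref{eq:tail} gives
\[ |\nabla g(x_i)-\nabla g^{\le M_0}(x_i)|\le2e^{-2/\eta}\le\eta. \]
So the gradient arrays of $T_s\cF$ are $\eta$-approximated by the set $\cU_\eta$ of all arrays
\[ u_i=\sum_{j\le k}p_j'(w_j\cdot x_i)\big(w_j-(w_j\cdot x_i)x_i\big),\qquad\deg p_j\le\min(M_0,D_s). \]
This set is $(Ckd2^s,M_0+1)$-algebraic. By (W),
\[ \Pdim(\cU_\eta)\le Ckd2^s\big(s+\log(e+Y)\big)\log(e/\eta). \]

\item \textbf{Conclusion.} Members of $T_s\cF$ are $1$-Lipschitz, so Lemma~\ref{lem:width} applies conditionally on the sample. By Jensen's inequality and \eqref{eq:Y},
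\[ \cG(T_s\cF)\le C\sqrt{\frac{kd2^s}n}\;\E\sqrt{s+\log(e+Y)}\le C\sqrt{\frac{kd2^s(s+\log(e+q))}n}. \]
Lemma~\ref{lem:scales} completes the proof. \qedhere
\end{enumerate}
\end{proof}

\subsection{A Double Logarithm for ReLU Networks}

The logarithm can be reduced when the cancellation between neurons is limited. For ReLU networks this limit will be automatic.

\begin{theorem}[Noise Correlation With Limited Cancellation]\label{thm:tame}
Let $B\ge1$. Let $\cF$ consist of the $1$-Lipschitz sums $f_1+\dots+f_k$ of ridge functions with $\Lip(f_j)\le B$ for every $j$. Then
\[ \cR(\cF)\le C\sqrt{\frac{k\log\log(16nkB)}n}. \]
\end{theorem}

\begin{proof}
We again verify \eqref{eq:goal}. Let $w_j$ be the direction of $f_j$, and put $g_j=T_sf_j$.
\begin{enumerate}
\item \textbf{Few inner products are large.} Put $r=\lceil d/\log(n+1)\rceil$. If $r>n$, set $K=2$. Otherwise set
\[ K=2+\frac{\sqrt d}r\,\max_{|I|=r}\;\max_{\omega\in\{\pm1\}^I}\Big|\sum_{i\in I}\omega_ix_i\Big|. \]
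In both cases, every $w\in\Sph$ has $|w\cdot x_i|>K/\sqrt d$ for at most $r-1$ indices $i$. The maximum is over at most $(2n)^r$ random variables, each $\sqrt r$-Lipschitz with mean at most $\sqrt r$. By (S),
\[ \E K\le2+\sqrt{d/r}+C\sqrt{\log(2n)}\le C\sqrt{\log(2n)}. \]

\item \textbf{Each neuron has low degree near its equator.} Let $M<D_s$, and let $H$ be the majorant of Lemma~\ref{lem:major} for $P=g_j^{[M]}$. It depends only on $w_j\cdot x$, and $\mu H\le2B^2e^{-2tM}$ by \eqref{eq:block}. By the inequalities of Markov and Chebyshev, some $x^*\in\Sph$ has both $H(x^*)\le4B^2e^{-2tM}$ and $|w_j\cdot x^*|\le2/\sqrt d$.

Suppose that $|w_j\cdot x|\le K/\sqrt d$. After rotating $x^*$ about $w_j$, we may assume that its distance from $x$ is $|\arcsin(w_j\cdot x)-\arcsin(w_j\cdot x^*)|\le\pi K/\sqrt d$. The gradient bound of Lemma~\ref{lem:major} and Gronwall's inequality give
\[ |\nabla g_j^{[M]}(x)|^2\le H(x)\le4B^2\exp\big(-2tM+12\pi K\sqrt{2^sM}\big). \]
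The right side is at most $4B^2e^{-tM}$ once $M\ge(12\pi K)^232^s$. Given $\eta\in(0,1]$, let $M_0$ be the least power of two that is at least
\[ \max\big\{(12\pi K)^232^s,\ (2/t)\log(4kB/\eta)\big\}. \]
By \eqref{eq:tail},
\[ |\nabla g_j(x)-\nabla g_j^{\le M_0}(x)|\le4Be^{-tM_0/2}\le\eta/k\qquad\text{whenever }|w_j\cdot x|\le K/\sqrt d. \]

\item \textbf{The other entries become parameters.} At any $x_i$, the difference $\nabla g_j-\nabla g_j^{\le M_0}$ is a multiple of $w_j-(w_j\cdot x_i)x_i$. Hence each gradient array of $T_s\cF$ is within $\eta$, at every index, of an array
\[ u_i=\sum_{j\le k}\big(p_j'(w_j\cdot x_i)+b_{ij}\big)\big(w_j-(w_j\cdot x_i)x_i\big),\qquad\deg p_j\le\min(M_0,D_s), \]
in which each column of $(b_{ij})$ has at most $r-1$ nonzero entries. There are at most $(n+1)^{(r-1)k}\le e^{kd}$ possible supports for $(b_{ij})$. For each support the arrays form a $(Ckd2^s,M_0+2)$-algebraic class. By (W), their union has pseudo-dimension at most
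\[ Ckd2^s\big(s+\log K+\log\log(16kB)\big)\log(e/\eta). \]
Lemma~\ref{lem:width}, Jensen's inequality and Step 1 now give \eqref{eq:goal} with $\Lambda=\log\log(16nkB)$. \qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Rigidity of Kinks, after Shmalo \cite{shmalo}]\label{lem:kink}
On $\Sph$, a two-layer ReLU network $f$ with $k$ neurons is a sum of $k+1$ ridge functions, each with Lipschitz constant at most $(2k+1)\Lip(f)$.
\end{lemma}

\begin{proof}
Use $u_+=u+(-u)_+$, merge units with the same hyperplane, and collect the units that are affine on $\Sph$. This writes $f$ as an affine function plus at most $k$ terms $a_j(w_j\cdot x-b_j)_+$, with $|w_j|=1$, $0\le b_j<1$ and distinct hyperplanes. The $j$th term has Lipschitz constant $|a_j|(1-b_j^2)^{1/2}$.

Since $d\ge3$, some point of $\Sph$ lies on the $j$th hyperplane and on no other. Along the meridian from $w_j$ through that point, the derivative of $f$ has a jump of size $|a_j|(1-b_j^2)^{1/2}$. This size is at most $2\Lip(f)$. The affine part is a ridge function, and the triangle inequality bounds its Lipschitz constant by $(2k+1)\Lip(f)$.
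\end{proof}

\subsection{The Two-Layer Law}

\begin{theorem}[Two-Layer Catastrophe Theorem]\label{thm:two}
Let $1\le k\le n$, and consider any one of the following classes, with unrestricted weights:
\begin{enumerate}
\item[(a)] all of $\cN_k$, with $\Lambda=\log(e+kd/n)$;
\item[(b)] sums of $k$ ridge polynomials of degree at most $m$, with $\Lambda=\log(e+m)$;
\item[(c)] two-layer ReLU networks with $k$ neurons, with $\Lambda=\log\log(16n)$.
\end{enumerate}
With probability at least $1-Ce^{-c\eps^2n}-2e^{-kd}$, every $\eps$-fitting member $f$ of the class satisfies
\[ \Lip(f)\ge c\,\eps\sqrt{\frac n{k\Lambda}}. \]
\end{theorem}

\begin{proof}
We first check that the $1$-Lipschitz members of each class have $\cR\le C\sqrt{k\Lambda/n}$. For (a) this is Theorem~\ref{thm:ridge}. For (b) with $m\le d$, the increments form a $(k(d+m+1),m+1)$-algebraic class, so (W) and Theorem~\ref{thm:corr} apply. For (b) with $m>d$, use (a) and $kd/n\le d$. For (c), use Lemma~\ref{lem:kink} and Theorem~\ref{thm:tame} with $k+1$ terms and $B=2k+1\le3n$.

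Each class is closed under scaling, so its $L$-Lipschitz members have $\cR\le CL\sqrt{k\Lambda/n}$. Apply Lemma~\ref{lem:fit} with $L=c_1\eps\sqrt{n/(k\Lambda)}$ and $c_1$ small. The last error term there is $2e^{-ckd\Lambda/c_1^2}\le2e^{-kd}$.
\end{proof}

A ReLU network can interpolate generic data with $O(n/d)$ neurons \cite{belm}. Bubeck, Li and Nagaraj single out, as a consequence of their conjecture, that networks of this size must have Lipschitz constant at least of order $\sqrt d$. That prediction now holds for every activation.

\begin{corollary}[Networks of Minimal Size]
Fix $A\ge1$ and let $k\le\min(n,An/d)$. With the probability in Theorem~\ref{thm:two}, every $\eps$-fitting $f\in\cN_k$ satisfies
\[ \Lip(f)\ge c_A\,\eps\sqrt{n/k}\ge c_A\,\eps\sqrt{d/A},\qquad c_A=c/\sqrt{\log(e+A)}. \]
\end{corollary}

\begin{proof}
In case (a) of Theorem~\ref{thm:two} we have $\Lambda\le\log(e+A)$.
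\end{proof}

\subsection{The Sandwich: Matching Upper Bounds}

The following two constructions are from \cite[Section 3]{bln}. In both, the labels are independent random signs.

\begin{example}[One Neuron]
For $n\le cd$, the minimum-norm linear interpolant has Lipschitz constant $O(\sqrt n)$ with high probability. Linear functions have increment dimension $d$. So the bound in Theorem~\ref{thm:main} cannot be improved in general by more than a constant factor.
\end{example}

\begin{example}[A Large Network That Is Safe Everywhere]\label{ex:safe}
With probability at least $1-n^2e^{-d/8}$, all inner products $x_i\cdot x_j$ with $i\ne j$ are at most $1/2$. The caps $\{x:x_i\cdot x\ge0.9\}$ are then disjoint, and
\[ f(x)=\sum_{i=1}^n10\,y_i\,(x_i\cdot x-0.9)_+ \]
interpolates the data with $\Lip(f)\le10$. It is $(10\delta,\delta)$-safe at every point, for every $\delta$. This remains true after adding any number of redundant neurons. The safe set therefore need not shrink with the parameter count, contrary to \cite[Theorem 3.3]{yao}.
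\end{example}

\section{Broader Implications}

\subsection{What the Bounds Say About Safety}

In \cite{yao}, safety is said to impose an upper limit on complexity. For models that fit noisy data, the provable constraint is a lower limit. A deep ReLU network that fits the data with Lipschitz constant $L$ must have $p\,\ell\log(2U)\ge c\eps^2nd/L^2$, however large or precise its weights are. For two layers, no choice of activations lowers the required width below $c\eps^2n/(L^2\log d)$.

These statements concern fitting below the noise level, which a useful model need not do. They guarantee that some perturbation is amplified. They do not say that such perturbations are dense, and they imply nothing about alignment in a wider sense.

\subsection{Future Directions}

We have not proved the conjecture of \cite{bln} in full. For non-polynomial activations and $k$ much larger than $n/d$, a factor $\sqrt{\log(e+kd/n)}$ remains. For ReLU the factor is the smaller of this and $\sqrt{\log\log(16n)}$. In both cases it comes from the dependence on the degree in (W). It would also be useful to know whether Theorem~\ref{thm:main} holds under isoperimetry alone, since Lemma~\ref{lem:rot} uses the symmetry of the sphere.

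\section{Conclusion: A Minimum Size for Stable Fitting}

Fitting $n$ noisy labels on the sphere forces a Lipschitz constant of order at least $\sqrt{nd/V}$ in every class of increment dimension $V$. This removes the weight restriction from the law of robustness for piecewise-linear networks of any depth. For two layers the law holds for all activations up to a factor $O(\sqrt{\log d})$, and it holds at the conjectured rate for networks of minimal size and for polynomial activations.

\begin{thebibliography}{99}

\bibitem{ab} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{bhlm} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research} 20, 2019.

\bibitem{bmm} P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.

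\bibitem{belm} S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. \emph{NeurIPS}, 2020.

\bibitem{bln} S. Bubeck, Y. Li and D. Nagaraj. A law of robustness for two-layers neural networks. \emph{COLT}, 2021. arXiv:2009.14444.

\bibitem{bs} S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. \emph{Journal of the ACM} 70, 2023. arXiv:2105.12806.

\bibitem{daixu} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

\bibitem{km} M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{Journal of Computer and System Sciences} 54, 1997.

\bibitem{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{maiorov} V. E. Maiorov. On best approximation by ridge functions. \emph{Journal of Approximation Theory} 99, 1999.

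\bibitem{ns} D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, Birkh\"auser, 1964.

\bibitem{peter} T. J. Peter. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026.

\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, Springer, 1986.

\bibitem{shmalo} Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133, 1968.

\bibitem{whz} Y. Wu, H. Huang and H. Zhang. A law of robustness beyond isoperimetry. \emph{ICML}, 2023. arXiv:2202.11592.

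\bibitem{yao} J. Yao. On the mathematical impossibility of safe universal approximators. arXiv:2507.03031, 2025.

\end{thebibliography}

\end{document}
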